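\documentclass{ifacconf}
\usepackage{amsmath,amssymb,natbib,booktabs}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\SO}{SO(3)}
\newcommand{\SE}{SE(3)}

\begin{document}
\begin{frontmatter}

\title{Exact Limits of Gain Scheduling for Heavily Damped Geometric Impedance Control on $\SE$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric impedance control uses a matrix-valued rotational stiffness so that its gains can be varied, but its stability proof is for constant gains. We determine how far convergence extends to arbitrary Lipschitz gain schedules, for free motion away from singularities, diagonal translational gains, and damping scaled by a sufficiently large factor. If the rotational gains are diagonal and the three stiffnesses stay within a ratio $\kappa$, convergence is guaranteed for orientation errors below $\arccos(-1/\kappa)$, and for no larger angle. Without a bound on the ratio, the largest open set with this guarantee consists of the rotations with positive diagonal, which fill exactly $5/24$ of $\SO$. Almost every other orientation is trapped by some smooth, time-invariant stiffness schedule with a suitable constant damping. For full stiffness matrices of condition number at most $\kappa$ and a fixed rotational damping, the guaranteed angle is $\pi$ if that damping is scalar, and of order $\kappa^{-1/2}$ otherwise.
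\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec:1}

An impedance controller makes the end-effector act as if it were tied to its target by a spring and a damper \citep{hogan}. \cite{seo23} formulated such a controller on $\SE$, using the potential $\tr(K_R(I-R))$ of the orientation error $R$ \citep{koditschek,bullo}. They chose a matrix gain $K_R$ with variable impedance control in mind, and proved asymptotic stability for constant gains. In later work, diagonal gains are produced from the pose error by a learned policy \citep{seo24}.

Changing a stiffness can inject energy. For linear springs, \cite{kronander} gave a sufficient stability condition that relates the stiffness and its rate to the damping. Other methods alter the requested gains online to preserve passivity \citep{ferraguti,muhlbauer,dinc}, and \cite{michel} designed a variable-stiffness controller for orientations. Trace potentials with time-varying weights also occur in attitude observers \citep{trumpf,gamagedara}. To our knowledge, the set of orientations from which the unaltered geometric controller converges under every schedule has not been determined.

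In this paper, we study that set when the damping is large. This regime removes ordinary parametric resonance: in its first-order limit, a linear spring converges globally under all the schedules considered here. The geometric spring does not. For free motion away from singularities, with diagonal translational gains, we prove the following.
\begin{enumerate}
\item For diagonal rotational gains with stiffness ratio at most $\kappa$, the guaranteed angle is exactly $\arccos(-1/\kappa)$ (Theorem~\ref{thm:radius}).
\item With no bound on the ratio, the largest open guaranteed set is $\{R_{11},R_{22},R_{33}>0\}$, of Haar measure $5/24$. Tying the damping to the square root of the stiffness does not enlarge it (Theorem~\ref{thm:set}).
\item For full stiffness matrices of condition number at most $\kappa$, every fixed non-scalar rotational damping gives a guaranteed angle of order $\kappa^{-1/2}$ (Theorem~\ref{thm:full}).
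\end{enumerate}
The failures that we construct occur on open sets of initial states. They therefore differ from the familiar topological obstruction on $\SO$, which forces failure only on a null set.

The main new tools are a piecewise smooth common Lyapunov function and a matching construction of traps. The traps exploit the nonholonomic integrator of \cite{brockett} and a standard closed Legendrian curve \citep{geiges}. The passage to a first-order model is a singular perturbation argument of the usual kind. The scalar-damping case, included for comparison, reflects the known linearity of the gradient flow in Rodrigues coordinates \citep{berkane}.

Section~\ref{Sec:2} sets up the model, Section~\ref{Sec:3} proves the three theorems, Section~\ref{Sec:4} gives examples, and Section~\ref{Sec:5} concludes. Three supporting lemmas are proved in the Appendix.

\section{Closed-Loop Model}\label{Sec:2}

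\subsection{Error Dynamics}

Let $g$ and $g_d$ be the actual and desired poses. Throughout, $R$ and $p$ denote the components of the pose \emph{error}, and $e_V$ is the velocity error of \cite{seo23}:
\begin{equation}
g_e=g_d^{-1}g=\begin{bmatrix}R&p\\0&1\end{bmatrix},\qquad \dot g_e=g_e\hat e_V .
\end{equation}
We write $\Psi=\frac12\|I-g_e\|_F^2$, and $\theta(R)\in[0,\pi]$ for the rotation angle. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$.

The \emph{plant} is a six-joint manipulator or a fully actuated rigid body. In free motion it obeys $\tilde M\dot V^b+\tilde CV^b+\tilde G=\tilde T$, where $\tilde C$ is linear in the body velocity $V^b$ and $\dot{\tilde M}-2\tilde C$ is skew-symmetric. With $V_d^*=V^b-e_V$, the first geometric impedance law of \cite{seo23} is
\begin{align}
\tilde T&=\tilde M\dot V_d^*+\tilde CV_d^*+\tilde G-f_g-K_de_V,\\
f_g&=\begin{bmatrix}f_p\\f_R\end{bmatrix}
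=\begin{bmatrix}R^TK_p\,p\\(K_RR-R^TK_R)^\vee\end{bmatrix}.
\end{align}
For constant or varying gains, it gives
\begin{equation}\label{eq:loop}
\tilde M\dot e_V+\tilde Ce_V+K_de_V+f_g=0 .
\end{equation}

\begin{assum}\label{as:1}
The reference $g_d$ is $C^2$, with bounded pose and velocity. A compact set $\mathcal Q$ of nonsingular configurations is fixed, and solutions are considered for as long as they remain in $\mathcal Q$.
\end{assum}
Consequently $g_e$, $\tilde M$ and $\tilde M^{-1}$ are bounded, and $\|\tilde C\|=O(1+|e_V|)$. For the rigid body, $\mathcal Q$ may be any compact subset of $\SE$.

\subsection{Gain Schedules}

A \emph{schedule} is a globally Lipschitz map
\[
(t,g_e)\mapsto(K_p,K_R,D_p,D_R)
\]
into a compact set of quadruples of symmetric positive definite $3\times3$ matrices, with $K_p$ and $D_p$ diagonal. The damping is
\[
K_d=\sigma D,\qquad D=\operatorname{blkdiag}(D_p,D_R),\qquad \sigma\ge1 .
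\]
Let $\cond$ denote the ratio of the largest to the smallest eigenvalue. For $1\le\kappa<\infty$ we consider two classes.
\begin{itemize}
\item $\mathcal D_\kappa$: the matrices $K_R,D_R$ are diagonal, and $\cond K_R\le\kappa$ pointwise.
\item $\mathcal F_\kappa(D_R)$: the matrix $D_R$ is fixed, and $\cond K_R\le\kappa$ pointwise.
\end{itemize}
We also put $\mathcal D_\infty=\bigcup_\kappa\mathcal D_\kappa$.

\begin{defn}
An open set $\mathcal O\subset\SO$ is \emph{safe} for a class if the following holds for every plant and reference under Assumption~\ref{as:1}, and every schedule in the class. For each compact $\mathcal O_0\subset\mathcal O$ and each $\nu>0$, there are $\sigma_0,c_0,C_0>0$ such that
\[
\Psi(t)+|e_V(t)|^2\le C_0e^{-c_0t/\sigma}
\]
whenever $\sigma\ge\sigma_0$, $R(0)\in\mathcal O_0$ and $|e_V(0)|\le\nu$. The \emph{safe radius} $\theta^*$ of the class is the supremum of the $\vartheta\le\pi$ for which $\{\theta<\vartheta\}$ is safe.
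\end{defn}

\begin{defn}
A schedule \emph{traps} $R_0$ if there are $\delta>0$ and a neighborhood $W$ of the pose $(R_0,0)$ with the following property. For every plant, reference and $\nu$, and all sufficiently large $\sigma$, the solutions with $g_e(0)\in W$ and $|e_V(0)|\le\nu$ satisfy $\theta(R(t))\ge\delta$ and $|p(t)|\le1$ throughout.
\end{defn}
For a rigid body and a large enough $\mathcal Q$, these solutions last forever. Hence a safe set contains no rotation that is trapped by a schedule of the class.

\subsection{The Heavily Damped Limit}

A prime denotes differentiation in the slow time $s=t/\sigma$. As $\sigma\to\infty$, the orientation follows
\begin{equation}\label{eq:incl}
R'=R\hat\omega,\qquad \omega\in\operatorname{conv}\{-D_R^{-1}f_R(R)\},
\end{equation}
where the gains run over the closure of the range of the schedule. The next two lemmas carry conclusions from this limit back to \eqref{eq:loop}.

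\begin{lem}\label{lem:safe}
Let $\mathcal O$ be an open neighborhood of $I$. Let $h:\mathcal O\to\mathbb R$ be continuous, with its unique maximum at $I$, and with $\{h\ge h(R_0)\}$ compact for each $R_0\in\mathcal O$. Suppose that, for every schedule in one of the classes above, $h$ strictly increases along all solutions of \eqref{eq:incl} in $\mathcal O\setminus\{I\}$. Then $\mathcal O$ is safe for that class.
\end{lem}

We say that a Lipschitz vector field on $\SO$ \emph{captures} $R_0$ if the orbit of $R_0$ enters the interior of a compact region $\mathcal N\not\ni I$, on whose smooth boundary the field points strictly inward. This property survives uniformly small perturbations of the field.

\begin{lem}\label{lem:trap}
Consider a schedule with $K_p=D_p=I$ whose rotational gains depend only on $(t,R)$ and are $1$-periodic (possibly constant) in $t$. If the field with body velocity $-\int_0^1D_R^{-1}f_R\,dt$ captures $R_0$, then the schedule traps $R_0$. For small $W$ and large $\sigma$, the error $p$ stays arbitrarily small, and $R$ stays arbitrarily close to the union of $\mathcal N$ and the orbit of $R_0$.
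\end{lem}

For $\theta<\pi$, let $x$ be the Rodrigues vector of $R$, that is, $\tan(\theta/2)$ times the unit axis. Put $N=1+|x|^2$. Then $R=I+\frac2N(\hat x+\hat x^2)$ and $\omega=\frac2N(I-\hat x)x'$. For cyclic $(i,j,l)$,
\begin{equation}\label{eq:entries}
\begin{aligned}
NR_{ii}&=1+x_i^2-x_j^2-x_l^2,& \tr R&=4/N-1,\\
NR_{lj}&=2(x_jx_l+x_i),& NR_{jl}&=2(x_jx_l-x_i).
\end{aligned}
\end{equation}
If $K_R=\diag(k_1,k_2,k_3)$, the components of $f_R$ are
\begin{equation}\label{eq:fi}
f_i=k_lR_{lj}-k_jR_{jl}=\tfrac2N\big[(k_j+k_l)x_i+(k_l-k_j)x_jx_l\big].
\end{equation}
Diagonalizing a general $K_R$ gives $f_R=\frac2N(I-\hat x)Hx$, where $H=\tr(K_R)I-K_R$. Thus $\omega=-D_R^{-1}f_R$ is equivalent to
\begin{equation}\label{eq:rod}
Hx=-(I-\hat x)^{-1}D_R(I-\hat x)\,x' .
\end{equation}

\section{Limits of Gain Scheduling}\label{Sec:3}

\subsection{A Common Lyapunov Function}

Put $\tau=(\kappa-1)/(\kappa+1)$. By \eqref{eq:fi}, gains from $\mathcal D_\kappa$ produce velocities of the form
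\begin{equation}\label{eq:omega}
\omega_i=-m_i(x_i+t_ix_jx_l),\qquad m_i>0,\quad |t_i|\le\tau .
\end{equation}
When $|x_i|<\tau|x_jx_l|$, the schedule can choose the sign of $\omega_i$. The rotation angle can then increase, so another measure of progress is needed.

Let $a\le b\le c$ be the ordered values of $|x_1|,|x_2|,|x_3|$, and let $S=2(c+ab)/N\in[0,1]$. On $\{\theta<\pi\}$ define
\begin{equation}\label{eq:h}
h(R)=\begin{cases}
\min_iR_{ii}, & ac\le b,\\[2pt]
\min\{\tr R,\,-\sqrt{1-S^2}\}, & ac>b .
\end{cases}
\end{equation}
Let $\mathcal A=\{R:R_{11},R_{22},R_{33}>0\}$. This is the set on which each tool axis makes an acute angle with its desired direction.

\begin{lem}\label{lem:h}
The function $h$ is locally Lipschitz, with unique maximum $h(I)=1$. It satisfies $\cos\theta\le h\le\tr R$ and $\{h>0\}=\mathcal A$. For schedules in $\mathcal D_\kappa$, it strictly increases along the solutions of \eqref{eq:incl} in $\{-1/\kappa<h<1\}$.
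\end{lem}

\begin{pf}
Conjugation by a signed permutation matrix in $\SO$ preserves $h$ and the class of gains. At a given point we may therefore assume $x=(\pm a,b,c)$, so that $R_{11}\le R_{22}\le R_{33}$. We call the two cases of \eqref{eq:h} regions I and II.

\emph{Step 1: values of $h$.}
In region I we have $a\le1$. Hence $R_{22}+R_{33}=2(1-a^2)/N\ge0$, and $\cos\theta\le R_{11}\le\tr R$. Also $R_{11}=1$ only at $x=0$.

In region II we have $a>0$ and $1\le r<c$, where $r=b/a$. Moreover,
\begin{equation}\label{eq:neg}
R_{11}\le R_{22}\le0 .
\end{equation}
Indeed, $NR_{22}=1+b^2-a^2-c^2$ is nonpositive if $a\ge1$, and is at most $(1-a^2)(1-c^2)\le0$ if $a\le1$.

The function $\phi(z)=2z/(1+z^2)$ decreases on $[1,\infty)$, and
\begin{equation}\label{eq:mean}
S=\frac{(1+c^2)\phi(c)+a^2(1+r^2)\phi(r)}{(1+c^2)+a^2(1+r^2)} .
\end{equation}
Thus $1>S\ge\phi(c)\ge\phi(|x|)=\sin\theta$, with $\theta>\pi/2$. Since also $\tr R=1+2\cos\theta\ge\cos\theta$, we obtain $\cos\theta\le h<0$ in region II. Together with \eqref{eq:neg} and the fact that half-turns have trace $-1$, this gives $\{h>0\}=\mathcal A$.

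On the boundary of region II we have $b=ac$ and $c\ge1$, so $N=(1+a^2)(1+c^2)$ and $S=\phi(c)$. Both formulas in \eqref{eq:h} then equal $(1-c^2)/(1+c^2)$. Each formula is locally Lipschitz in $x$, and hence so is $h$.

\emph{Step 2: increase in region I.}
Let $x\ne0$, and let $\omega$ satisfy \eqref{eq:omega}. Then
\begin{align*}
R_{11}'&=\omega_3R_{12}-\omega_2R_{13}\\
&=\tfrac2N\big[m_3(c+t_3x_1b)(c-x_1b)\\
&\qquad\quad+m_2(b+t_2x_1c)(b+x_1c)\big].
\end{align*}
All four factors are nonnegative, because $ac\le b$ and $ab\le c$. Since $\tau<1$, the first product is positive unless $x_1=1$ and $b=c$. In that case the second product is positive. So $R_{11}'>0$.

\emph{Step 3: signs in region II.}
Put $\rho=\sqrt{rc}=\sqrt{bc/a}>1$. We claim that
\begin{equation}\label{eq:key}
h\le(1-\rho^2)/(1+\rho^2).
\end{equation}
If $a\ge1$, then $N\ge2+2bc\ge2(1+\rho^2)$, and $\tr R=4/N-1$ satisfies the bound. Suppose $a\le1$. For fixed $r$ and $c$, the mean \eqref{eq:mean} increases with $a$. Hence
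\[
S\le\frac{2(c+r)}{(c+r)^2+2-2\rho^2}\le\phi(\rho).
\]
The last inequality holds because, for fixed $\rho>1$, the middle expression decreases in $c+r\ge2\rho$. So $-\sqrt{1-S^2}$ satisfies the bound, which proves \eqref{eq:key}.

If $h>-1/\kappa$, then \eqref{eq:key} gives $\tau\rho^2<1$, that is, $\tau bc<a$. Consequently $\tau|x_jx_l|<|x_i|$ for all $i$, and \eqref{eq:omega} yields
\begin{equation}\label{eq:signs}
x_i\omega_i<0,\qquad i=1,2,3 .
\end{equation}

\emph{Step 4: increase in region II.}
Let $h>-1/\kappa$. By \eqref{eq:signs}, $(\tr R)'=-\frac4Nx^T\omega>0$. If $x_1=a$, then $S=R_{21}$ and $R_{23}=2(bc-a)/N>0$. Using \eqref{eq:neg} and \eqref{eq:signs},
\[
R_{21}'=\omega_3R_{22}-\omega_2R_{23}>0 .
\]
If $x_1=-a$, then $S=-R_{12}$ and $R_{13}=2(b-ac)/N<0$, so
\[
-R_{12}'=\omega_3R_{11}-\omega_1R_{13}>0 .
\]
The function $-\sqrt{1-S^2}$ has positive derivative for $S\in(0,1)$.

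\emph{Step 5: conclusion.}
At each point of $\{-1/\kappa<h<1\}$, we have shown that $h$ equals one of finitely many functions that is smooth there and has positive derivative along every velocity \eqref{eq:omega}. The same then holds for convex combinations of such velocities. Two Lipschitz functions of time have equal derivatives almost everywhere on the set where they agree. Therefore $h'>0$ almost everywhere along a solution.
\end{pf}

\subsection{Trapping Schedules}

For $1<\kappa\le\infty$, we call $R$ \emph{$\kappa$-balanced} if $R_{12}R_{32}\neq0$ and
\begin{equation}\label{eq:bal}
\diag(R_{21}/R_{12},\;1,\;R_{23}/R_{32})
\end{equation}
is positive definite with condition number less than $\kappa$. This is an open condition.

By \eqref{eq:fi}, the stiffness \eqref{eq:bal} makes $f_1=f_3=0$. Nearby stiffnesses give these two torques arbitrary small values. Loops of rotations about the first and third axes can then undo a slow drift about the second. The next lemma, proved in the Appendix, turns this into a static feedback.

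\begin{lem}\label{lem:build}
Let $K^0$ be a constant diagonal stiffness with $\cond K^0\le\kappa$. Suppose that the solution of
\begin{equation}\label{eq:roll}
R'=-f_1(R;K^0)\,R\hat e_1,\qquad R(0)=R_0,
\end{equation}
reaches a $\kappa$-balanced rotation $R_*\ne R_0$. Then there are a constant diagonal $D_R$ and a smooth diagonal $K_R(R)$, with $\cond K_R\le\kappa$, such that $-D_R^{-1}f_R$ captures $R_0$. The orbit and $\mathcal N$ can be placed in any neighborhood of the arc traced by \eqref{eq:roll} from $R_0$ to $R_*$.
\end{lem}

\subsection{Diagonal Gains}

\begin{thm}\label{thm:radius}
Under Assumption~\ref{as:1}, for $1\le\kappa<\infty$,
\[
\theta^*(\mathcal D_\kappa)=\arccos(-1/\kappa).
\]
The radius is the same if the class is restricted to constant damping and smooth stiffness depending only on $R$.
\end{thm}

\begin{pf}
Since $h\le4/N-1$, the set $\{h\ge h_0\}$ is compact for $h_0>-1$. By Lemmas~\ref{lem:safe} and~\ref{lem:h}, $\{h>-1/\kappa\}$ is safe. It contains $\{\cos\theta>-1/\kappa\}$, which proves the lower bound.

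For the upper bound, let $\kappa>1$ and take $\vartheta\in(0,\pi)$ with $\cos\vartheta<-1/\kappa$. The rotation $R(\gamma)=e^{\vartheta\hat e_3}e^{\gamma\hat e_1}$ has
\begin{align*}
R_{21}&=\sin\vartheta,& R_{12}&=-\sin\vartheta\cos\gamma,\\
R_{32}&=\sin\gamma,& R_{23}&=-\cos\vartheta\sin\gamma .
\end{align*}
With $K^0=\diag(1,\kappa,1)$, equation \eqref{eq:roll} becomes
\[
\gamma'=-(1+\kappa\cos\vartheta)\sin\gamma .
\]
So $\gamma$ increases to $\pi$ from any $\gamma_0\in(0,\pi)$. For $\pi/2<\gamma<\pi$, the matrix \eqref{eq:bal} is $\diag(-1/\cos\gamma,1,-\cos\vartheta)$. Its condition number is $1/(\cos\gamma\cos\vartheta)$, which is below $\kappa$ for $\gamma$ near $\pi$. By Lemmas~\ref{lem:build} and~\ref{lem:trap}, $R(\gamma_0)$ is trapped by a schedule of the restricted class. Its angle tends to $\vartheta$ as $\gamma_0\to0$.
\end{pf}

Without a bound on the ratio, the whole safe set can be identified.

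\begin{thm}\label{thm:set}
Under Assumption~\ref{as:1}, $\mathcal A$ is the largest safe set for $\mathcal D_\infty$, and its normalized Haar measure is $5/24$. Every rotation outside $\mathcal A$ with no zero entry is trapped by schedules in $\mathcal D_\infty$ of each of the following kinds:
\begin{enumerate}
\item constant damping and smooth stiffness depending only on $R$;
\item time-periodic feedback with $D=\operatorname{blkdiag}(K_p,K_R)^{1/2}$.
\end{enumerate}
\end{thm}

\begin{pf}
Each schedule lies in some $\mathcal D_\kappa$, and $\mathcal A\subset\{h>-1/\kappa\}$. So $\mathcal A$ is safe. An open set not contained in $\mathcal A$ contains a rotation with a negative diagonal entry and no zero entry. Maximality therefore follows from the trapping statement.

\emph{Constant damping.}
Let $R_0$ be such a rotation. After a cyclic relabeling, its entry $R_{11}$ is negative. The first column is constant on the circle $R_0e^{\gamma\hat e_1}$. Let $\bar R$ maximize $R_{22}$ on this circle. Then $\bar R_{23}=0$ and $\bar R_{22}=(1-R_{21}^2)^{1/2}\in(0,1)$.

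Each entry of a rotation equals its cofactor. Hence $\bar R_{33}=R_{11}/\bar R_{22}$, and
\[
\bar R_{12}R_{21}=R_{11}\bar R_{22}-\bar R_{33}=R_{11}(\bar R_{22}-1/\bar R_{22})>0 .
\]
Orthogonality of the last two rows gives $\bar R_{32}=-R_{21}R_{31}/\bar R_{22}\ne0$.

With $K^0=\diag(1,1,\epsilon)$, equation \eqref{eq:roll} is gradient ascent of the sinusoid $R_{22}+\epsilon R_{33}$ on the circle. For small $\epsilon$ the point $R_0$ is not stationary, so the solution tends to the maximizer. The maximizer is close to $\bar R$ and satisfies $R_{23}=\epsilon R_{32}$, so it is $\infty$-balanced. Since balance is an open condition, Lemmas~\ref{lem:build} and~\ref{lem:trap} apply.

\emph{Square-root damping.}
Let $k_i(R)$ and $d_i$ be the diagonal gains just obtained, and take a new small $\epsilon$. During the $i$th third of each unit of time, use the stiffnesses
\[
\tilde k_i=\epsilon^4d_i^2/9,\qquad \tilde k_j=\epsilon^2k_j\quad(j\ne i),
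\]
and their square roots as damping. Since $f_i$ does not involve $k_i$, the $i$th velocity component is $-3f_i/d_i$. The other two are $O(\epsilon)$. The time average is thus within $O(\epsilon)$ of the capturing field. Fix $\epsilon$ small, and interpolate the gains over sufficiently short switching intervals. The averaged field still captures $R_0$, and Lemma~\ref{lem:trap} applies.

\emph{Measure.}
Consider the six signed terms in the expansion of $\det R$, for $R$ with no zero entry. The product of the three even terms is minus the product of the three odd terms. So the number of negative terms is odd.

An even and an odd term share one entry $R_{ij}$. Their sum is $R_{ij}$ times its cofactor, which is $R_{ij}^2>0$. Hence all negative terms have the same parity. If there were three, each would be smaller in modulus than every term of the other parity, contradicting the relation between the products. So exactly one term is negative.

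Right multiplication by signed permutation matrices in $\SO$ preserves Haar measure and permutes the six terms transitively. Thus $R_{11}R_{22}R_{33}>0$ with probability $5/6$. The diagonal sign matrices in $\SO$ permute the four sign patterns with positive product transitively. So $\mathcal A$ has measure $5/24$.
\end{pf}

\subsection{Full Stiffness Matrices}

If the principal axes of the stiffness may also be scheduled, traps can approach the target.

\begin{thm}\label{thm:full}
Under Assumption~\ref{as:1}, fix $D_R$. If $D_R$ is scalar, then $\theta^*(\mathcal F_\kappa(D_R))=\pi$ for all $\kappa$. Otherwise there are $c_1,C_1>0$, depending only on $D_R$, such that
\[
c_1\kappa^{-1/2}\le\theta^*(\mathcal F_\kappa(D_R))\le C_1\kappa^{-1/2},\qquad\kappa\ge1 .
\]
\end{thm}

\begin{pf}
If $D_R=dI$, then \eqref{eq:rod} reads $x'=-Hx/d$, and Lemma~\ref{lem:safe} applies to $-|x|^2$.

In general, let $y$ denote the right side of \eqref{eq:rod}. For $|x|\le1$, the norms $|y|$ and $|x'|$ are comparable. Since $x^T(I-\hat x)^{-1}=x^T$,
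\begin{equation}\label{eq:form}
-x^Ty=\tfrac12(x^TD_Rx)'+(x\times D_Rx)^Tx' .
\end{equation}

\emph{Lower bound.}
We have $\cond H\le\kappa$, so $x^THx\ge\kappa^{-1/2}|x||Hx|$. By \eqref{eq:form} with $y=Hx$,
\[
\tfrac12(x^TD_Rx)'\le-\big(\kappa^{-1/2}-O(|x|)\big)|x||Hx| .
\]
Lemma~\ref{lem:safe} applies to $-x^TD_Rx$ on an ellipsoid whose size is a small multiple of $\kappa^{-1/2}$.

\emph{Upper bound.}
The curl of $x\times D_Rx$ is $\tr(D_R)x-3D_Rx$. At an eigenvector for the largest eigenvalue of a non-scalar $D_R$, this curl is nonzero and normal to the ellipsoid $\{\xi^TD_R\xi=1\}$. By Stokes' theorem, the ellipsoid carries a smooth embedded loop $\xi(s)$, of period one, with
\[
J=\int_0^1\beta\,ds<0,\qquad \beta=(\xi\times D_R\xi)^T\xi' .
\]
The function $\psi(s)=\int_0^s(J-\beta)$ is periodic. For small $r>0$, consider the embedded loop $x=r(1+r\psi)\xi$. Along it, \eqref{eq:form} gives
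\[
-x^Ty=r^3(\psi'+\beta)+O(r^4)=r^3J+O(r^4).
\]
The product $|x||y|$ is of order $r^2$. So the cosine of the angle between $x$ and $y$ is positive and of order $r$.

In tubular coordinates, extend $x'$ to a vector field with a linear contraction in the normal directions. This field points strictly into a thin tube $\mathcal N$, and the estimate on the cosine persists near $\mathcal N$.

It remains to realize this field by a stiffness. Put
\[
\epsilon=\frac{x^Ty}{4|x|^2},\qquad \bar y=y-2\epsilon x,\qquad \lambda=\frac{|\bar y|^2}{x^T\bar y}.
\]
Then $x^T\bar y=x^Ty/2>0$ and $|\bar y|\le|y|$. Let $n$ be the unit vector along the component of $x$ orthogonal to $\bar y$. It is smooth, since $x$ and $y$ are not parallel. For $K_R=\epsilon I+\lambda nn^T$,
\[
Hx=2\epsilon x+\lambda(I-nn^T)x=y,
\]
which is \eqref{eq:rod}. Moreover,
\[
\cond K_R=1+\frac\lambda\epsilon\le1+\frac{8|x|^2|y|^2}{(x^Ty)^2}=O(r^{-2}).
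\]
Outside $\mathcal N$, interpolate $K_R$ convexly with $I$. This does not increase the condition number. By Lemma~\ref{lem:trap}, the points of the loop are trapped. For large $\kappa$, take $r$ to be a suitable multiple of $\kappa^{-1/2}$. The remaining values of $\kappa$ are covered by enlarging $C_1$.
\end{pf}

\section{Examples}\label{Sec:4}

Table~\ref{tab} collects the safe radii. We add three analytical examples.

\begin{table}[h]
\caption{Safe radii under heavy damping}\label{tab}
\centering\small
\begin{tabular}{lll}
\toprule
$K_R$ & $D_R$ & $\theta^*$\\
\midrule
diagonal, ratio $\le\kappa$ & diagonal & $\arccos(-1/\kappa)$\\
diagonal, any ratio & diagonal, or $K_R^{1/2}$ & $\pi/2$\\
full, ratio $\le\kappa$ & fixed scalar & $\pi$\\
full, ratio $\le\kappa$ & fixed non-scalar & $\Theta(\kappa^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\emph{A six-joint arm.}
The traps of Theorem~\ref{thm:radius} occur on ordinary manipulators without meeting a singularity. Take any six-revolute arm whose last joint turns about a coordinate axis of the tool frame, such as the UR5e, and label that axis $e_1$. Start at any nonsingular configuration. Choose a constant target for which the initial error is $(R(\gamma_0),0)$.

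The arc \eqref{eq:roll} is traced by the last joint alone, through less than half a turn. The rank of the Jacobian does not depend on that joint. The forward kinematics is therefore a diffeomorphism near the corresponding arc in joint space. Let $\mathcal Q$ be a small compact neighborhood of this arc. By the localization statements in Lemmas~\ref{lem:trap} and~\ref{lem:build}, the trap can be chosen so that the arm stays in $\mathcal Q$ forever and never converges.

The rotational stiffnesses simulated by \cite{seo23} lie in $[10,100]$. For diagonal schedules in this range, the safe radius is $\arccos(-0.1)\approx95.7^\circ$. Indeed, a trap with $\kappa=10$ can be rescaled pointwise to have smallest stiffness $10$, which only reparametrizes the limiting orbits. Their simulation itself uses constant stiffness and scalar damping, so it is not affected.

\emph{Mild anisotropy.}
Lemma~\ref{lem:build} uses very unequal damping coefficients. However, traps exist for every constant non-scalar diagonal $D_R$ and every $\kappa>1$. Let $R_0=2nn^T-I$, with $|n|=1$ and $n_1n_2n_3\ne0$. Put $R=R_0e^{\hat\xi}$ and $K_R=I+\diag(\delta_1,\delta_2,\delta_3)$. The linearized limit is
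\[
\xi'=D_R^{-1}(2nn^T\xi-v),\qquad v_i=2n_jn_l(\delta_l-\delta_j).
\]
The input $v$ ranges over $n^\perp$. Since $n$ is not an eigenvector of $D_R$, some such $v$ has $n^TD_R^{-1}v\neq0$, so this system is controllable. A stabilizing linear feedback, cut off outside a small neighborhood, keeps $\cond K_R\le\kappa$ and captures $R_0$.

\emph{Other springs.}
For a linear spring, the limit is $x'=-D^{-1}Kx$. Here $|x|^2$ decreases for diagonal gains, and $x^TDx$ decreases for constant $D$, so convergence is global.

\cite{seo23} also write down an ``intuitive'' law, with spring wrench $(K_pR^Tp,\,K_Re_R)$ and $e_R=(R-R^T)^\vee$. They replace it by $f_g$ to obtain a gradient. For diagonal gains, the intuitive law has
\[
(\tr R)'=e_R^TD_R^{-1}K_Re_R>0\qquad\text{for }0<\theta<\pi .
\]
The proof of Lemma~\ref{lem:safe} applies with $2K_R$ in place of $H$ and $K_pR^T$ in place of $R^TK_p$. Under $\mathcal D_\infty$, this law therefore has a safe set of full measure, against $5/24$ for the gradient law.

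\section{Conclusion and Future Works}\label{Sec:5}

We found how far the convergence of heavily damped geometric impedance control extends to scheduled gains, in free motion and away from singularities. For diagonal gains, the safe radius is $\arccos(-1/\kappa)$, and the largest safe set without a ratio bound has measure $5/24$. For full stiffness matrices and fixed damping, the radius stays away from zero as $\kappa$ grows only if the rotational damping is scalar.

Several questions remain. The damping level $\sigma_0$ depends on the plant and on the schedule, and we have not computed it. Theorem~\ref{thm:radius} takes the worst case over diagonal damping matrices, and the exact radius for one prescribed non-scalar matrix is open. Contact forces are not treated.

\appendix
\section{}

Below, $c_0$ and $C_0$ denote positive constants that are independent of $\sigma$ and may change from line to line.

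\subsection{Derivation of the heavily damped limit}

By \eqref{eq:loop} and skew-symmetry,
\[
\tfrac{d}{dt}\big(\tfrac12e_V^T\tilde Me_V\big)\le-c_0\sigma|e_V|^2+C_0|e_V| .
\]
So $e_V$ and $\tilde C$ are bounded uniformly in $\sigma\ge1$, and the gains are uniformly Lipschitz in time along solutions.

Put $u=D^{-1}f_g$ and $w=\sigma e_V+u$. Then $|u|\le C_0\sqrt\Psi$, and $|\dot u|\le C_0(\sqrt\Psi+|e_V|)$ almost everywhere. Equation \eqref{eq:loop} becomes
\[
\tilde M\dot w+\tilde Cw=-\sigma Dw+\tilde M\dot u+\tilde Cu .
\]
Hence $U=\frac12w^T\tilde Mw$ satisfies
\begin{equation}\label{eq:U}
\dot U\le-c_0\sigma|w|^2+C_0|w|(\sqrt\Psi+|e_V|).
\end{equation}
Since $|w(0)|\le C_0\sigma$, it follows that
\begin{equation}\label{eq:w}
|w(t)|\le C_0\sigma e^{-c_0\sigma t}+C_0/\sigma .
\end{equation}
In slow time we obtain, for every $s_0\ge0$,
\begin{equation}\label{eq:slow}
g_e'=g_e(\hat w-\hat u),\qquad\int_{s_0}^{s_0+1}|w|\,ds\le C_0/\sigma .
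\end{equation}

\subsection{Proof of Lemma~\ref{lem:safe}}

We use the following compactness property \citep[Sec.~1.4]{aubin}. Consider a differential inclusion with continuous, compact, convex values, on a compact time interval. A bounded sequence of curves that solve it up to errors tending to zero in $L^1$ has a subsequence converging uniformly to a solution.

Consider the solutions of \eqref{eq:incl} on $[0,1]$ that stay in a compact shell $\{h_1\le h\le h_2\}$ with $h_2<h(I)$. They form a compact set, so along each of them $h$ gains at least a fixed positive amount. Hence $R\to I$ uniformly for $R(0)\in\mathcal O_0$.

The translational part of the limit is $p'\in\operatorname{conv}\{-RD_p^{-1}R^TK_pp\}$. It grows at most exponentially, and it satisfies $p^Tp'\le-c_0|p|^2$ once $R$ is near $I$. So for each $\epsilon>0$ there is $T>0$ such that all limit solutions under consideration have $\Psi<\epsilon$ at $s=T$. By \eqref{eq:w}, \eqref{eq:slow} and compactness, for large $\sigma$ the solutions of \eqref{eq:loop} have $\Psi<2\epsilon$ and $U<\epsilon$ at $t=\sigma T$.

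Near the identity, put $\Phi=|p|^2+x^TAx$. Here $A=I$ for diagonal gains, and $A=D_R$ for fixed $D_R$. This function is comparable to $\Psi$. By \eqref{eq:rod}, its derivative along $-u$ is
\[
-2p^TD_p^{-1}K_pp-2x^TAD_R^{-1}Hx+O(\Phi^{3/2})\le-c_0\Phi .
\]
Using \eqref{eq:U} and $\sigma|e_V|\le|w|+C_0\sqrt\Phi$, we find
\[
\sigma\tfrac{d}{dt}(\Phi+U/\sigma)\le-c_0\Phi+C_0\sqrt\Phi\,|w|-(c_0\sigma-C_0)|w|^2 .
\]
For large $\sigma$, the right side is at most $-\frac{c_0}2(\Phi+U/\sigma)$. If $\epsilon$ is small, the solution therefore stays near the identity after $t=\sigma T$, and $\Phi+U/\sigma$ decays at a rate of order $1/\sigma$. This quantity bounds $\Psi+|e_V|^2$ up to a constant. Before $t=\sigma T$, the latter is uniformly bounded. This gives the required estimate.

\subsection{Proof of Lemma~\ref{lem:trap}}

Let $\bar u(g_e)$ be the time average of $u(t,g_e)$. The averaged system consists of the capturing field and $p'=-p$.

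Split a bounded interval of slow time into periods of length $1/\sigma$. Over one period, the integral of $g_e(\hat u-\hat{\bar u})$ is at most $C_0/\sigma$ times the variation of $g_e$ over that period. The total variation is bounded by \eqref{eq:slow}, and an incomplete period contributes $O(1/\sigma)$. By Gronwall's inequality, on any slow interval of fixed length, $g_e$ stays within $O(1/\sigma)$ of the averaged solution that starts from the same pose.

Fix $\epsilon>0$. For small $W$ and large $\sigma$, the solution follows the orbit of $R_0$ into $\mathcal N\times\{|p|\le\epsilon\}$. The averaged flow preserves this compact set, and its time-one map sends the set into its interior. By induction, for large $\sigma$ the solution is in the set after each further unit of slow time. In between, it is within $O(1/\sigma)$ of the set. Neither $\mathcal N$ nor the orbit contains the equilibrium $I$, so the claims follow.

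\subsection{Proof of Lemma~\ref{lem:build}}

Choose a small compact neighborhood $\mathcal V$ of $R_*$ that consists of $\kappa$-balanced rotations and excludes $R_0$. It also excludes $I$, which is not balanced.

\emph{Step 1: a loop with $\omega_2=0$.}
For $R=e^{\zeta\hat e_2}e^{\xi\hat e_3}e^{\eta\hat e_1}$ we have
\[
\omega_2=\xi'\sin\eta+\zeta'\cos\xi\cos\eta .
\]
For small $\delta>0$, this vanishes along the embedded loop
\[
\xi=\delta\cos s,\quad\zeta=\delta^2\sin^3s,\quad\tan\eta=3\delta\sin s\cos s\cos\xi .
\]
A left translate $\Gamma$ of this loop passes through $R_*$, lies in the interior of $\mathcal V$, and still has $\omega_2=0$.

\emph{Step 2: an attracting field with $\omega_2=0$.}
Parametrize $\Gamma$ by arc length $\ell$. Let $v(\ell)\perp e_2$ be its unit body velocity, and let $n=e_2\times v$. In the tubular coordinates $R=\Gamma(\ell)e^{z\hat e_2}e^{y\hat n(\ell)}$, differentiation gives
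\[
\omega_2=z'\cos y+\ell'\big(y+O(y^2+z^2)\big).
\]
Define a smooth field $X$ by $\ell'=1$, $y'=z-y$ and $\omega_2=0$. Then $z'=-y+O(y^2+z^2)$. The function $Q=y^2-yz+z^2$ satisfies $XQ=-Q+O(Q^{3/2})$. Fix a tube $\{Q\le Q_0\}\subset\mathcal V$ on which $XQ<0$ off $\Gamma$. Write $(X_1,0,X_3)$ for the body velocity of $X$.

\emph{Step 3: realization by gains.}
For the moment, replace $D_R^{-1}$ by $\diag(1,0,\mu)$ with $\mu>0$. On the tube, take
\[
k_1=\frac{R_{21}+\epsilon X_3/\mu}{R_{12}},\quad k_2=1,\quad k_3=\frac{R_{23}-\epsilon X_1}{R_{32}} .
\]
By \eqref{eq:fi}, these gains produce the field $\epsilon X$. For small $\epsilon>0$, depending on $\mu$, they are positive and have ratio below $\kappa$.

\emph{Step 4: joining the tube to $R_0$.}
Let $Y_\mu$ be the field produced by $K^0$, so that $Y_0$ is \eqref{eq:roll}. The $Y_0$-orbit of $R_0$ runs from outside the tube to $\Gamma$. By Sard's theorem, there is $Q_1\in(0,Q_0)$ such that its first meeting with $\{Q\le Q_1\}$ is transversal.

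About the meeting point, choose a closed ball $B$ of radius $2r$ inside the tube. For small $r$, there is $\beta>0$ such that, on $B$ and for all small $\mu$,
\[
XQ\le-\beta|X|<0,\qquad Y_\mu Q\le-\beta|Y_\mu|<0 .
\]
Fix $\mu>0$ so small that the $Y_\mu$-orbit first meets $\{Q\le Q_1\}$ within distance $r$ of the center of $B$. Then choose $Q_2\in(0,Q_1)$ with $Q_1-Q_2<\beta r$.

Use the gains of Step 3 on $\mathcal N=\{Q\le Q_2\}$, use $K^0$ outside $\{Q\le Q_1\}$, and take a smooth convex interpolation in between. The interpolation preserves $\cond K_R\le\kappa$. Since $f_R$ is linear in $K_R$, the resulting field on $B$ is a convex combination of $\epsilon X$ and $Y_\mu$. It decreases $Q$ at a rate bounded away from zero, and by at least $\beta$ per unit length. So the orbit enters the interior of $\mathcal N$ before it can leave $B$. On $\partial\mathcal N$ the field is $\epsilon X$, which points strictly inward.

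Finally, take $D_R^{-1}=\diag(1,\mu_2,\mu)$ with $\mu_2>0$ small. This perturbation preserves capture. Taking $\mathcal V$, $\mu$ and $\mu_2$ small keeps the orbit and $\mathcal N$ in the prescribed neighborhood of the arc.

\end{document}
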